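# Two Rounds of Restarts Find All Optima with Convex Basins at Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random restarts need about $K\ln K$ local searches to find $K$ optima with basins of equal volume. Quasi-random restarts remove the logarithm when the basins are round. This paper removes it for convex basins of any shape, in every fixed dimension $D\ge2$. If the basins of a deterministic local search partition the unit cube into convex sets of volume at least $v$, then two parallel rounds of restarts find all optima, with certainty and at expected cost $O(1/v)$. This order is optimal. Reaching it in one round is shown to be equivalent to a positive answer to the Danzer–Rogers problem. A sequential variant has the same expected cost without knowing $K$, $v$ or any distance between optima, and is faster when $Kv$ is small. The two-round bound also covers curved basins with regular boundaries, provided that each has a convex part of volume $v$ outside the convex hulls of the others. All constants depend on $D$.

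## 1 Introduction

In multi-modal optimization, one looks for all optima of a black-box function, and the simplest method is to restart a local search many times. Suppose that there are $K$ basins of attraction in $[0,1]^D$, the smallest having volume $v$. Uniform restarts need $1/v$ runs on average to hit this one basin, and at most $(1+\ln K)/v$ to hit all of them. For equal basins, the logarithm is really paid.

Schoenauer, Teytaud and Teytaud [14] proved that $O(\epsilon^{-D})$ Halton restarts suffice when every basin contains a ball of radius $\epsilon$. This saves the logarithm for round basins, but not for ill-conditioned ones: for $K$ parallel slabs, the bound has order $K^D$. They also observed a large experimental gain from a *murder* operator, which kills runs close to known optima. This operator needs a distance parameter, which they single out as the weak point of the method. Two questions remain. Can the logarithm be removed whatever the conditioning? What can provably be gained by using the outcomes of earlier runs?

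We study both questions for convex basins. These include Voronoi cells, the extremal example of [14], in any unknown Euclidean metric. A fixed design could try to meet all convex sets of volume $v$. Whether $O(1/v)$ points can do so is the Danzer–Rogers problem, equivalent to Danzer's problem of 1965 [1, 15]. To our knowledge it is open, and the best published bound is $O(v^{-1}\log(1/v))$, from $\epsilon$-nets [9]. Independent uniform points cannot do better [11].

Adaptive methods have been studied in learning theory and computational geometry. The closest work is that of Goldberg and Marmolejo-Cossío [6]. In fixed dimension, they learn a convex partition to accuracy $\epsilon$ with a number of queries polynomial in $K$ and $\log(1/\epsilon)$, of degree growing with $D$. This is strong when $v$ is tiny, but does not improve on random restarts when $v$ has order $1/K$. A bound linear in $K$ is known when each query returns the nearest optimum in a known norm [8, 4]; the algorithm of [4] takes up to $2K$ rounds. The case of a single convex body is studied in [7].

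This paper gives the optimal bound $O(1/v)$ for all convex partitions, in two rounds (Theorem 1 and Corollary 1). Up to a constant, finding all optima therefore costs no more than hitting the smallest basin by chance. The reason is that the convex hull of the starting points that reached the same optimum is an obstacle which an undiscovered basin cannot cross. A random first round creates enough obstacles for all remaining hiding places to be pierced by $O(1/v)$ points.

Several tools are borrowed. Skipping points whose outcome can be inferred comes from selective sampling [5], and is related to multi-level single linkage [12]. Sampling and then repairing the misses goes back to Rogers [13], and is used for $\epsilon$-nets in [2]. Depth is measured by Macbeath regions, as in [3].

Section 2 contains two geometric lemmas. Section 3 analyzes the two-round strategy and a parameter-free variant. Section 4 shows what cannot be improved and treats the case of one round.

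## 2 Mathematical Background

**Notations.** The domain is $\mathcal D=[0,1]^D$, with $D\ge2$. Volume is denoted by $|\cdot|$, the unit ball by $\mathbb B$, and $\ln^+=\max(\ln,0)$. The letter $c$ denotes positive constants that depend only on $D$ and may change from line to line. For an ellipsoid $E$, $tE$ is its dilate about its center. A convex body is a compact convex set with non-empty interior.

We use John's theorem: a convex body $Q$ contains a unique ellipsoid $E$ of maximal volume, and $Q\subset DE$.

**Test ellipsoids.** The first lemma replaces convex sets by a finite family, few members of which overlap any given body substantially. Let $b=D^2(D+1)$.

**Lemma 1 (Test ellipsoids).** *For $0<v\le1$, there is a finite family $\mathcal E_v$ of ellipsoids in $\mathcal D$, all of volume $w=(4D)^{-D}v$, such that:*

1. *every convex subset of $\mathcal D$ of volume at least $v$ contains a member in its interior;*
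2. *if $V\ge v$, $k\ge1$ and $P$ is a convex body with $|P|\le V$, then at most $c(kV/v)^b$ members $E$ satisfy $|E\cap P|\ge w/k$.*

*In particular, $\#\mathcal E_v\le cv^{-b}$.*

**Proof:** Let $w_0=2^Dw$. Call two ellipsoids $F,F'$ of volume $w_0$ *close* if $\frac12F\subset F'$ and $\frac12F'\subset F$. We first show:

$(*)$ For $R\ge1$, an ellipsoid of volume $Rw_0$ contains at most $(9R)^{D+D^2}$ pairwise non-close ellipsoids of volume $w_0$.

Map the large ellipsoid affinely onto $\mathbb B$. A small one becomes $o+M\mathbb B$, where $M$ is symmetric positive definite, $\|o\|\le1$, $\|M\|\le1$ and $\det M=1/R$. Hence $\|M^{-1}\|\le R$. We have
$$o+My=o'+M'\big(y+M'^{-1}(o-o'+(M-M')y)\big),$$
so two such ellipsoids are close whenever $\|o-o'\|+\|M-M'\|\le1/(2R)$. The pairs $(o,M)$ are thus $1/(2R)$-separated, in a ball of radius 2 of a normed space of dimension at most $D+D^2$. Comparing volumes gives $(*)$.

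Let $\mathcal F$ be a maximal family of pairwise non-close ellipsoids of volume $w_0$ in $\mathcal D$. It is finite by $(*)$. Put $\mathcal E_v=\{\frac12F:F\in\mathcal F\}$. By John's theorem, a convex set of volume at least $v$ contains in its interior an ellipsoid of volume $w_0$. This ellipsoid is close to a member of $\mathcal F$, which proves (1).

For (2), let $J=E\cap P$, and use affine coordinates in which $E=\mathbb B$. The symmetric convex set $J-J$ lies in $2\mathbb B$, and has volume at least $|2\mathbb B|/k$ by the Brunn–Minkowski inequality. If its inradius is $2r$, it lies in a central slab of half-width $2r$, so its volume is at most $rD|2\mathbb B|$. Therefore $r\ge1/(Dk)$ and $2\mathbb B\subset Dk(P-P)$. Since $E$ meets $P$,
$$2E\subset P+\tfrac32Dk(P-P).$$
Let $G\supset P$ be an ellipsoid of volume at most $D^DV$, chosen independently of $E$. Then $2E\subset 4Dk\,G$, and $(*)$ gives (2). The last claim is the case $P=\mathcal D$, $V=k=1$. □

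**Depth.** The *depth* of an interior point $y$ of a convex body $P$ is
$$u_P(y)=|P\cap(2y-P)|.$$
Let $\kappa=(2D)^{-D}$, and define the decreasing function
$$q(t)=1-(1-e^{-\kappa t})^{2^D}\le2^De^{-\kappa t}.$$

**Lemma 2 (Depth).**

1. *If $\Pi$ is a Poisson process of intensity $n$, then $\mathbb P\big(y\notin\operatorname{conv}(\Pi\cap\operatorname{int}P)\big)\le q(n\,u_P(y))$.*
2. *For $t>0$, $|\{y\in P:u_P(y)<t\}|\le c\,|P|\,(t/|P|)^{2/(D+1)}$.*

**Proof:** (1) The John ellipsoid of $P\cap(2y-P)$ is centered at $y$. Its $2^D$ open orthants each have volume at least $\kappa u_P(y)$. If each contains a point of $\Pi$, no hyperplane separates $y$ from these points.

(2) This bound is classical [3]; here is a short derivation. For all $y\in\mathbb R^D$, write $u(y)=(1_P*1_P)(2y)$, which vanishes outside $P$. Let $u^*$ be the same function for a centered ball $P^*$ of volume $|P|$. Riesz's rearrangement inequality [10, Theorem 3.7] gives $\int_Tu\le\int_{T^*}u^*$ for each set $T$ of finite volume, where $T^*$ is the centered ball of that volume. Hence $\int(u-2t)_+\le\int(u^*-2t)_+$. As $\int u=\int u^*$, it follows that
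$$t\,|\{y\in P:u<t\}|\le\int_P(2t-u)_+\le\int_{P^*}(2t-u^*)_+\le2t\,|\{y\in P^*:u^*<2t\}|.$$
Let $P^*$ have radius $R$, and let $y$ be at distance $sR$ from its boundary. The lens $P^*\cap(2y-P^*)$ contains a double cone of half-height $sR$ and base radius $\sqrt s\,R$. Thus $u^*(y)\ge c|P|s^{(D+1)/2}$, which gives the result. □

## 3 Theoretical Analysis of Hull-Based Restart Strategies

As in [14], a run of the local search on a fitness function $f$, started at $y$ with step-size $\sigma$, returns an optimum $ES(y,\sigma,f)$. We fix $\sigma$ and write $\ell(y)$ for this output. The map $\ell$ is deterministic and takes finitely many values. The *basins* $B(z)=\ell^{-1}(z)$ are measurable and partition $\mathcal D$.

A strategy observes only the values of $\ell$, and its *cost* is its number of restarts. A *round* is a batch of starting points that are all chosen before any of them is run.

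**Definitions:**

(i) The basins are **convex** if each contains the interior of some convex body and is contained in that body. Ties on boundaries are thus broken arbitrarily.

(ii) An optimum $z$ is **$v$-exposed** if $B(z)$ contains a convex set of volume at least $v$ that is disjoint from $\operatorname{conv}B(z')$ for every $z'\ne z$.

(iii) A **refinement** is a countable family $\mathcal P$ of convex bodies in $\mathcal D$, called *pieces*, with disjoint interiors and total volume 1, such that $\ell$ is constant on each interior. Its **fragmentation** is
$$h_v(\mathcal P)=\sum_{P\in\mathcal P}|P|\ln^+(v/|P|).$$
Refinements are used only in the analysis.

(iv) After some restarts, the **hull** of a known optimum $z$ is the convex hull of the starting points that returned $z$. A member of $\mathcal E_v$ is **alive** if it meets no hull. We denote by $\tau_v$ the least size of a set that meets all alive members.

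Every partition of $\mathcal D$ into convex bodies comes from a continuous landscape: on each body, let $f$ be its gauge function about an interior point. A descending path from the interior of a body then stays in that body.

---

**Algorithm 1** Two rounds of restarts. The constant $A=A(D)$ is given by Proposition 1.

**Require:** a volume $v\in(0,1]$.

1. Restart from all points of a Poisson process of intensity $A/v$ on $\mathcal D$.
2. Restart from a smallest set that meets all alive members of $\mathcal E_v$.

---

**Lemma 3 (Certification).** *After any restarts, further restarts from a set that meets all alive members of $\mathcal E_v$ leave no $v$-exposed optimum undiscovered.*

**Proof:** Let $z$ be $v$-exposed and not yet found. The convex set in Definition (ii) meets no hull. By Lemma 1, it contains a member of $\mathcal E_v$. This member is alive and lies in $B(z)$. □

The main step is to bound $\tau_v$. Given a refinement, let $u(y)=u_P(y)$ if $y$ is interior to a piece $P$, and $u(y)=0$ on the remaining null set. Let
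$$W(t)=|\{y\in\mathcal D:u(y)<t\}|,$$
which tends to 0 with $t$.

**Proposition 1 (Few points pierce all survivors).** *There is $A=A(D)$ with the following property. Let $v\le V\le1$ and $L=\ln(eV/v)$, and consider a refinement whose pieces have volume at most $V$. After restarts from a Poisson process $\Pi$ of intensity $AL/v$,*
$$\mathbb E[\tau_v]\le\frac1V+\frac cv\Big(L\,W(v)+\sum_{j\ge0}W(2^{-j}v)\Big).\tag{1}$$

**Proof:** Assume that the series converges, and put $X=V/v$ and $S_j=\{u<2^{-j}v\}$.

*Types.* The *level* of $E\in\mathcal E_v$ is the least $j\ge0$ such that $|E\cap S_j|\le w/2$. Its *spread* is the number $m$ of pieces whose interior meets $E\setminus S_j$, for this $j$. Neither depends on $\Pi$.

Each of these $m$ pieces has volume at least $2^{-j}v$, and there are at most $2^j/v$ pieces that large. One of the $m$ pieces contains a part of $E$ of volume at least $w/(2m)$. By Lemma 1(2), the number $N_{j,m}$ of members of level $j$ and spread $m$ satisfies
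$$N_{j,m}\le\frac{2^j}v\,c\,(2mX)^b\le\frac cV\,2^jm^bX^{b+1}.\tag{2}$$

*Survival.* Fix such a member $E$. In the interior of each of its $m$ pieces $P$, fix a point $y_P\in E\setminus S_j$. All points of $\Pi\cap\operatorname{int}P$ return the same optimum. So $E$ is not alive if $y_P\in\operatorname{conv}(\Pi\cap\operatorname{int}P)$ for some $P$. These events are independent, because the interiors are disjoint. Lemma 2(1) gives
$$\mathbb P(E\text{ is alive})\le q(2^{-j}AL)^m.\tag{3}$$

Let $Z_j$ be the number of alive members of level $j$. Take $A\ge1/\kappa$ with $e^{\kappa A/2}\ge2^D$. Then $q(AL)\le e^{-\kappa AL/2}$. Since $X\le e^L$ and $L\ge1$, Eqs. 2 and 3 give
$$\mathbb E[Z_0]\le\frac cV\sum_{m\ge1}m^b\,e^{-(\kappa A/2-b-1)Lm}\le\frac1{2V}\tag{4}$$
once $A$ is large enough in terms of $D$. This fixes $A$.

For $j\ge1$, we have $q(2^{-j}AL)\le1-p_j$, where $p_j=2^{-(j+1)2^D}$. Also, $\sum_mm^b(1-p)^m\le b!\,p^{-b-1}$ for $0<p<1$. Hence, for some $\beta=\beta(D)>0$,
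$$\mathbb E[Z_j]\le\frac cV\,2^jX^{b+1}p_j^{-b-1}\le\frac{2^{-j-1}}V\,e^{\beta(L+j)}.\tag{5}$$

*Piercing.* Let $\mu$ be a finite measure on $\mathcal D$. Draw a Poisson process of intensity $\mu$, and add the center of each alive member that it misses. Taking the expected size of this set shows that
$$\tau_v\le\Phi(\mu):=\mu(\mathcal D)+\sum_{E\text{ alive}}e^{-\mu(E)}.\tag{6}$$
Choose $\mu$ with density
$$\frac{2\beta}w\Big(L\,1_{S_0}+\sum_{i\ge0}1_{S_i}\Big),$$
which does not depend on $\Pi$. A member $E$ of level $j\ge1$ has more than half of its volume in $S_{j-1}$. There, the density is at least $2\beta(L+j)/w$. Thus $\mu(E)\ge\beta(L+j)$, and Eqs. 4 and 5 give
$$\mathbb E[\Phi(\mu)]\le\mu(\mathcal D)+\frac1{2V}+\sum_{j\ge1}\frac{2^{-j-1}}V=\mu(\mathcal D)+\frac1V.$$
Integrating the density gives Eq. 1. □

The measure $\mu$ depends on the unknown basins, but the algorithm never needs it. It only shows that a small piercing set exists for the alive members, and these are known after the first round.

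**Theorem 1 (Two rounds).** *Algorithm 1 always finds every $v$-exposed optimum. For every refinement $\mathcal P$, its expected cost is at most*
$$c\,\big(1+h_v(\mathcal P)\big)/v.$$

**Proof:** The first claim is Lemma 3. For the second, cut each piece of volume larger than $v$ by parallel hyperplanes into parts of volume in $(v/2,v]$. This increases $h_v$ by at most $\ln2$. For the new refinement, Lemma 2(2) gives
$$\sum_{j\ge0}W(2^{-j}v)\le\sum_P|P|\sum_{j\ge0}\min\Big\{1,\;c\Big(\frac{2^{-j}v}{|P|}\Big)^{2/(D+1)}\Big\}\le c\sum_P|P|\Big(1+\ln\frac v{|P|}\Big).$$
Apply Proposition 1 with $V=v$ and $L=1$, and add the expected cost $A/v$ of the first round. □

**Corollary 1 (Optimal number of restarts).** *If the basins are convex and have volume at least $v$, Algorithm 1 always finds all optima, at expected cost at most $c/v$. In the worst case, every strategy needs $\lfloor1/v\rfloor$ restarts.*

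**Proof:** The interior of each basin shows that its optimum is $v$-exposed. The closures of the basins form a refinement with $h_v=0$. For the lower bound, take $\lfloor1/v\rfloor$ equal slabs. □

**Remark 1** Exact convexity is not needed. Suppose that each basin has volume at least $v$. Suppose also that it has an affine image of volume 1 in which, for all $r>0$, the points within distance $r$ of the boundary have volume at most $Mr$. Decompose the interior of this image into Whitney cubes. Those of volume less than $e^{-t}$ lie within distance $5\sqrt D\,e^{-t/D}$ of the boundary. Mapping the cubes back gives a refinement with
$$h_v\le\int_0^\infty\min\{1,\,5\sqrt D\,Me^{-t/D}\}\,dt\le D\big(1+\ln^+(5\sqrt D\,M)\big).$$
For bounded $M$, all $v$-exposed optima are therefore found at expected cost $O(1/v)$.

**Remark 2** No minimum hitting set has to be computed. The proof bounds the expectation of $\min_\mu\Phi(\mu)$. The function $\Phi$ is convex, and depends only on the masses of the cells of the arrangement of $\mathcal E_v$. For fixed $D$, there are polynomially many cells in $1/v$. Minimizing $\Phi$ and sampling as in Eq. 6 gives the same guarantees.

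We now remove the parameter $v$. The hulls also replace the murder operator: with convex basins, a starting point inside a hull can be discarded, and no distance threshold is involved.

---

**Algorithm 2** Parameter-free restarts. For $k=1,2,\dots$, run the following stage with initially empty hulls, keeping a record of all optima found.

1. Draw independent uniform points. Discard those that lie in a current hull and restart from the others, until $2^k$ restarts have been made.
2. Take the largest integer $i\in[1,2^k]$ such that $\tau_{2^{-i}}\le2^k$, if there is one. Restart from a corresponding piercing set.

---

With convex basins, Lemma 3 shows that each stage certifies that no basin of volume at least $2^{-i}$ has been missed.

**Theorem 2 (No parameter is needed).** *Suppose that there are $K$ convex basins, the smallest of volume $v$, and let $\rho=1/(Kv)\ge1$. The expected number of restarts made by Algorithm 2 until all optima are found is at most*
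$$cK\ln^2(e\rho)\quad\text{if }D=2,\qquad cK\rho^{\frac{D-1}{D+1}}\ln(e\rho)\quad\text{if }D\ge3.$$
*Both bounds are at most $c/v$.*

**Proof:** For $0<s\le1$, let $\omega(s)=s\ln(e/s)$ if $D=2$, and $\omega(s)=s^{2/(D+1)}$ if $D\ge3$. Set $\omega(0)=0$, and $\omega(s)=1$ for $s\ge1$. The function $\omega$ is concave and non-decreasing, so $\omega(rs)\le(1+r)\omega(s)$. We first construct a refinement with pieces of volume at most $1/K$ such that
$$W(t)\le c\,\omega(Kt).\tag{7}$$

If $D\ge3$, cut each basin $B$ into $\lceil K|B|\rceil$ convex parts of equal volume. There are at most $2K$ pieces, and Lemma 2(2) gives Eq. 7.

If $D=2$, each basin is a polygon, cut out by the lines that separate it from the others. The graph of pairs sharing a segment is planar, and each basin has at most four sides on $\partial\mathcal D$. So there are at most $10K$ sides in all. Triangulate the basins and subdivide the large triangles, to obtain at most $11K$ triangles of area at most $1/K$.

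Let a point of such a triangle $P$ have barycentric coordinates $\alpha_1\le\alpha_2\le\alpha_3$. Changing $\alpha_1$ and $\alpha_2$ by at most half of their values keeps it in $P$. Its depth is therefore at least $2|P|\alpha_1\alpha_2$. Hence the points of $P$ of depth less than $t$ have area at most $ct(1+\ln^+(|P|/t))$, and Eq. 7 follows.

Now let $v_*=2^{-i_*}\in(v/2,v]$ with $i_*\ge1$ an integer, taking $v_*=1/2$ in the trivial case $v=1$. Put
$$\rho_*=1/(Kv_*),\qquad L=\ln(e\rho_*),\qquad n=AL/v_*.$$
Consider one stage, and let its uniform points arrive at the times of a Poisson process of rate 1. For the analysis, continue step 1 forever. Almost surely, a discarded point belongs to the basin whose hull contains it, so running it would not change any hull. At time $t$, the hulls are thus those of a full Poisson sample of intensity $t$.

Restarts occur at a rate equal to the volume outside the hulls. This volume is almost surely positive, so step 1 ends. By Lemma 2(1) and Eq. 7, its expectation at time $t$ is at most
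$$2^D\int_{\mathcal D}e^{-\kappa tu(y)}dy=2^D\int_0^\infty e^{-r}\,W\Big(\frac r{\kappa t}\Big)dr\le c\,\omega(K/t).$$
The number $R$ of restarts up to time $n$ therefore satisfies
$$\mathbb E[R]\le cK\int_0^{AL\rho_*}\omega(1/s)\,ds\le cKL\rho_*\,\omega(1/\rho_*).$$
Let $\tau$ be the value of $\tau_{v_*}$ at time $n$. Proposition 1 with $V=1/K$ bounds $\mathbb E[\tau]$ by the same expression, because $\sum_j\omega(2^{-j}s)\le c\,\omega(s)$ for $s\le1$. Hence
$$\mathbb E[R+\tau]\le T:=cKL\rho_*\,\omega(1/\rho_*).$$
As $i_*\le2KL$, we may enlarge the constant so that $T\ge i_*$.

Suppose that $2^k\ge4T$. With probability at least $3/4$, we have $R+\tau<2^k$. Step 1 then lasts beyond time $n$, and the hulls only grow. So $i_*$ is admissible in step 2, and all optima are found by Lemma 3.

Stages are independent, and stage $k$ costs at most $2^{k+1}$. The total expected cost is thus a convergent geometric sum, bounded by $cT$. Since $\rho\le\rho_*\le2\rho$, this is the stated bound. □

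## 4 Limits of Restart Strategies

### 4.1 Small basins have a polynomial price in dimension at least three

Theorem 2 depends only logarithmically on $\rho$ in the plane. This is impossible for $D\ge3$. The construction below adapts the classical example of sites on two skew lines, whose Voronoi diagram has quadratic size.

**Theorem 3 (Price of imbalance).** *Let $D\ge3$ and $a=\lfloor(D-1)/2\rfloor$. For all integers $k\ge2$ and $m\ge1$, there is a family of instances with $K=2mk^a+1$ convex basins and $\rho=\Theta(k^{a+2})$ with the following property. Every strategy needs, on some instance of the family, at least $cK\rho^{a/(a+2)}$ restarts in expectation to find all optima.*

**Proof:** Consider the block of points
$$(x,y,z)\in[0,1]^a\times[0,1]^a\times[-2a,2a],$$
with one more idle coordinate in $[0,1]$ if $D$ is even. Let $G$ be the set of centers of the $k^a$ grid cubes of side $1/k$ in $[0,1]^a$. Let $d(x)$ be the distance from $x$ to $G$, so that $d(x)\le r:=\sqrt a/(2k)$. Define
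$$\varphi(x)=\max_{g\in G}\big(2\langle g,x\rangle-\|g\|^2\big)=\|x\|^2-d(x)^2,$$
$$F(x,y,z)=\max\{\varphi(x)+z,\;\varphi(y)-z\}.$$
As a maximum of $2k^a$ affine functions, $F$ divides the block into $2k^a$ convex cells.

For interior grid vertices $x_0,y_0$, add the affine function
$$\eta=\langle x_0,x\rangle+\langle y_0,y\rangle-\tfrac12\big(\|x_0\|^2+\|y_0\|^2\big).$$
The cells of $\max(F,\eta)$ are convex, and only the points of the new cell $\{\eta>F\}$ change basin. With $\zeta=(\varphi(y)-\varphi(x))/2$, the new cell is given by
$$2|z-\zeta|<d(x)^2-\|x-x_0\|^2+d(y)^2-\|y-y_0\|^2.$$
The right-hand side is at least $r^2$ when $\|x-x_0\|$ and $\|y-y_0\|$ are at most $1/(8k)$. Conversely, points of the new cell satisfy $\|x-x_0\|^2+\|y-y_0\|^2<2r^2$ and $|z-\zeta|<r^2$.

So the new cell has volume $\Theta(k^{-2a-2})$, and each point lies in at most $c$ of the $(k-1)^{2a}$ possible new cells. These all lie in $\{|z|<a\}$, because $|\zeta|\le17a/32$ and $r^2\le a/16$. Each old cell keeps a part of volume $ak^{-a}$ in $\{|z|\ge a\}$, where we fix its optimum.

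Stack $m$ blocks along the $z$ axis and rescale to $\mathcal D$. Insert one new cell, chosen uniformly among the $N=m(k-1)^{2a}$ possibilities. Then $v=\Theta(m^{-1}k^{-2a-2})$, so $\rho=\Theta(k^{a+2})$. Until the new cell is hit, the outputs do not depend on this choice. Each restart tests at most $c$ possibilities. The expected cost is therefore at least $cN\ge cK\rho^{a/(a+2)}$. □

For $D\ge3$, the best possible exponent of $\rho$ in Theorem 2 thus lies between $1-4/(D+2)$ and $1-2/(D+1)$.

### 4.2 One round is the Danzer–Rogers problem

A randomized design only has to hit the true basins, with fair probability. This looks much easier than hitting all convex sets, but it is not.

**Theorem 4 (One round).** *For each $D\ge2$, the following are equivalent.*

1. *There is $A_1$ such that, for every $v\in(0,1]$, some random set of at most $A_1/v$ starting points has the following property. Its law does not depend on $f$, and it finds all optima with probability at least $1/2$ whenever the basins are convex and have volume at least $v$.*
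2. *There is $A_2$ such that, for every $\epsilon\in(0,1]$, some set of at most $A_2/\epsilon$ points meets the interior of every convex body of volume $\epsilon$ in $\mathcal D$.*

**Proof:** Clearly (2) implies (1). Assume (1). It suffices to prove (2) for small $\epsilon$.

To each $E=o+M\mathbb B\in\mathcal E_\epsilon$, associate the open parallelotope
$$P_E=o+\frac1{3\sqrt D}\,M(-1,1)^D.$$
Its volume is $c_1\epsilon$, where $c_1>0$ depends only on $D$, and its dilate by 3 lies in $E$. Its facet hyperplanes cut $\mathcal D$ into $3^D$ convex cells. Each contains a translate of $P_E$, so has volume at least $c_1\epsilon$.

Let $m=\lceil1/\epsilon\rceil$, $v=c_1\epsilon/m$ and $n=A_1/v$. Cut $\mathcal D$ into $m$ equal slabs, each identified affinely with $\mathcal D$. Fix a non-empty subfamily $\mathcal G\subset\mathcal E_\epsilon$. In each slab, independently draw a uniform $E\in\mathcal G$ and use its partition, with $P_E$ as the central basin. All basins have volume at least $v$. By (1) and averaging, some fixed set of at most $n$ points meets all $m$ central basins with probability at least $1/2$.

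Let this set have $n_i$ points in the interior of slab $i$, and let it miss $P_E$ there for a fraction $q_i$ of the $E\in\mathcal G$. Then $\prod_i(1-q_i)\ge1/2$, so
$$\sum_i(q_i+n_i/n)\le\ln2+1<2.$$
Some slab therefore has $q_i\le2/m\le2\epsilon$ and $n_i\le2n/m=2A_1/(c_1\epsilon)$. In other words, $2A_1/(c_1\epsilon)$ points meet all but a fraction $2\epsilon$ of $\mathcal G$.

Start from $\mathcal G=\mathcal E_\epsilon$, and repeat this $b+1$ times, each time on the members not yet met. At most $c\epsilon^{-b}(2\epsilon)^{b+1}<1$ members remain. Lemma 1(1) gives (2). □

**Remark 3** The same problem appears if exposure is dropped from Theorem 1. Suppose that a strategy stops, and almost surely finds every basin containing a convex set of volume $w=(4D)^{-D}v$. Run it on an instance with a single basin. Any member of $\mathcal E_v$ could have been a second basin, so almost surely it hits them all. Its starting points then meet every convex set of volume $v$.

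## 5 Conclusion

For convex basins of volume at least $v$ in fixed dimension, the worst-case expected number of restarts needed to find all optima is $\Theta(1/v)$, whatever the shapes of the basins. One look at the results of a random first round is enough to reach this order. Doing without that look would answer the Danzer–Rogers question positively. Convex hulls also give a murder operator with no distance parameter and with a proved gain.

The analysis has limitations. It counts restarts rather than fitness evaluations, and it assumes a deterministic local search whose output identifies the optimum exactly. The constants grow at least exponentially with $D$, so no practical gain in high dimension is claimed, and no experiments were run. The exponents in Theorems 2 and 3 do not match. Finally, our strategies are randomized. We do not know whether a deterministic adaptive strategy can reach $O(1/v)$, or whether the constant can be made polynomial in $D$.
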